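# How fast the switching margin may vanish in the policy improvement-value approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Van der Wal's algorithm for finite average reward Markov decision processes whose transition matrices are all unichained and aperiodic. In iteration $n$ the policy is evaluated up to a tolerance $\varepsilon_n$, and an action is replaced only if this gains more than a margin $\alpha_n$. The original convergence proof needs $\alpha_n/\varepsilon_n$ to be large. For nonincreasing sequences with $\inf_n\varepsilon_{2n}/\varepsilon_n>0$ we find the exact condition: the algorithm terminates on every such process if and only if there is no $\nu>0$ with $\alpha_n/\varepsilon_n=O(n^{-\nu})$. For these sequences, a ratio $n^{-\nu}$ is safe with fewer than $1/\nu$ states and fails on a process with at most $1000(4+1/\nu)$ states. Without a margin, four states suffice to make the algorithm cycle for any bounded tolerance sequence.

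## 1. Introduction and notations

Consider a Markov decision process (MDP) with $N$ states and finitely many actions. A policy $f$ has reward vector $r_f$ and transition matrix $P_f$, and we put $L_fv:=r_f+P_fv$. We call the MDP *ergodic* if each $P_f$ has a single recurrent class $\mathrm{Rec}(f)$ and this class is aperiodic. Transient states are allowed.

We write $P_f^*:=\lim P_f^t$, $g_f$ for the gain of $f$, and $g^*:=\max_f g_f$. Further $e$ is the vector of ones, $\|\cdot\|$ is the maximum norm and $sp(v):=\max v-\min v$. In our examples the action set depends on the state. A common action set is obtained by repeating actions.

Fix $\alpha>0$, *tolerances* $\varepsilon_n>0$ and *margins* $0\le\alpha_n\le\alpha$. From a policy $f_1$ and a vector $w_0$, iteration $n$ proceeds as follows.

**Value approximation.** Put $v_0:=w_{n-1}$. Perform *sweeps* $v_t:=L_{f_n}v_{t-1}$ until, for the first time, $sp(v_t-v_{t-1})\le\varepsilon_n$. Put $w_n:=v_t$.

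**Policy improvement.** Put $\gamma:=\max_hL_hw_n-L_{f_n}w_n$, and stop if $\gamma\le\alpha e$. Otherwise $f_{n+1}$ takes a maximizing action in the states with $\gamma(i)>\alpha_n$ and equals $f_n$ elsewhere.

For $\alpha_n=\alpha$ this is the algorithm of Van der Wal [9], who shows that $g_{f_n}\ge g^*-\alpha-\varepsilon_n$ upon termination. His proof of termination needs $\alpha_n/\varepsilon_n$ to exceed a constant that depends on the stationary probabilities and the mixing rate. So it covers all ergodic MDPs when $\alpha_n/\varepsilon_n\to\infty$.

If there are no transient states and $\varepsilon_n\to0$, the margin can be dropped ([8] and [9, section 6]). The last remark of [9] explains why that argument breaks down with transient states, but does not decide whether the algorithm does. Since a fixed margin limits the attainable accuracy, one would at least like to let it tend to zero. We determine how fast it may do so.

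**Theorem 1.1.** *Let $(\varepsilon_n)$ and $(\alpha_n)$ be nonincreasing and let $0<\vartheta<1$.*

*(i) Suppose $\varepsilon_{2n}\ge\vartheta\varepsilon_n$ for all $n$. If the algorithm has an infinite run on an ergodic MDP with $N$ states, then $\alpha_n/\varepsilon_n=O(n^{-1/N})$.*

*(ii) Suppose $\varepsilon_{n+1}\ge\vartheta\varepsilon_n$ for all $n$, and $\alpha_n/\varepsilon_n=O(n^{-\nu})$ for some $\nu>0$. Then there are an ergodic MDP with at most $1000(4+1/\nu)$ states and a policy $f_1$ such that the algorithm never stops, whatever $w_0$ is and however maximizers are chosen. All generated policies have gain at most $0$, while $g^*$ can be made arbitrarily large.*

As $\varepsilon_{n+1}\ge\varepsilon_{2n}$, the two parts combine.

**Corollary 1.1.** *Let both sequences be nonincreasing, with $\inf_n\varepsilon_{2n}/\varepsilon_n>0$. Every run on every ergodic MDP is finite if and only if there is no $\nu>0$ with $\alpha_n/\varepsilon_n=O(n^{-\nu})$.*

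So for such tolerances the ratio in [9] may be lowered to any positive constant, or to $1/\log n$, but not to $n^{-0.001}$. In particular $\sum\alpha_n=\infty$ is not enough.

The closest earlier work concerns a prescribed number of sweeps per iteration. For discounted problems this method converges (Puterman and Shin [5]). For average rewards, Van der Wal [10] proves convergence with a fixed number of sweeps when all diagonal entries are positive, and notes that cycling can occur otherwise. The bounds of Murthy, Moharrami and Srikant [4] for approximate policy iteration assume irreducible chains with positive diagonals. Chen [1] obtains cycling for a discounted Monte Carlo variant. The lower bounds for Howard's exact algorithm [3], such as [2] and [11], give long finite runs on growing MDPs. Like [2] we use a counter, but ours has to run forever inside one finite MDP.

Section 2 contains preliminaries and section 3 proves part (i). Section 4 gives the four-state example without a margin. Sections 5 and 6 prove part (ii), and section 7 discusses the scope of the results.

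## 2. Some preliminary results

In sections 2 and 3 the MDP is ergodic and $\varepsilon_n\le\varepsilon_1$. The constants $C_1,C_2,\dots$ depend only on the MDP, $\alpha$ and $\varepsilon_1$.

**Lemma 2.1.**

*(i) $P_f^*(L_fv-v)=g_fe$ and $L_f^2v-L_fv=P_f(L_fv-v)$.*

*(ii) $sp(L_{f_n}w_n-w_n)\le\varepsilon_n$ and $sp(w_n)\le C_1$.*

**Proof.** Part (i) is in [9, lemma 2.2] and gives the first inequality of (ii). Hence $(I-P_{f_n})w_n$ is within $\varepsilon_1$ of $r_{f_n}-g_{f_n}e$. The kernel of $I-P_f$ consists of the constant vectors, and there are finitely many policies. This bounds $sp(w_n)$. □

**Lemma 2.2.** *There is a $\chi<1$ such that, if $h_1,\dots,h_t$ agree with $f$ on $\mathrm{Rec}(f)$, then*
$$\|P_{h_1}\cdots P_{h_t}u-P_f^*u\|\le C_2\chi^t\,sp(u).$$

**Proof.** Put $R_0:=\mathrm{Rec}(f)$. Obtain $R_{k+1}$ by adding to $R_k$ the states in which every action enters $R_k$ with positive probability. If these sets stopped growing before exhausting the state space, some policy would have both $R_0$ and the remaining states as closed sets. This contradicts ergodicity.

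So under any sequence of policies, $R_0$ is reached within $N$ steps with probability bounded away from zero. After $\lfloor t/2\rfloor$ steps the process is therefore in $R_0$, except with exponentially small probability. From then on it follows one fixed irreducible aperiodic chain. □

## 3. A bound on the number of iterations

As in [9], we call an improvement from $f$ to $h$ of *type A* if it changes the action in a state of $\mathrm{Rec}(h)$, and of *type B* otherwise. Let $p$ be the smallest positive transition probability.

**Lemma 3.1.** *Let $0<\rho\le1$. In a stretch of consecutive iterations with $\varepsilon_n\le\varepsilon$ and $\alpha_n\ge\rho\varepsilon$, at most $C_3\rho^{-N}$ improvements are of type A.*

**Proof.** Put $\kappa:=\rho/3$ and
$$\Psi(f,v):=(1-\kappa)\sum_{k\ge0}\kappa^kP_f^k(L_fv-v),\qquad \psi_n:=\min\Psi(f_n,w_n).$$
By lemma 2.1 we have $sp(\Psi(f_n,w_n))\le\varepsilon$ and
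$$g_{f_n}-\varepsilon\le\psi_n\le g_{f_n}.\tag{3.1}$$
Also $\Psi(f,L_fv)=P_f\Psi(f,v)$, so sweeps do not decrease $\min\Psi$.

Write $f=f_n$, $h=f_{n+1}$ and $w=w_n$. Then
$$(I-\kappa P_h)\big(\Psi(h,w)-\Psi(f,w)\big)=(1-\kappa)(L_hw-L_fw)+\kappa(P_h-P_f)\Psi(f,w).$$
The right side vanishes where $h=f$. In the other states it is at least $(1-\kappa)\rho\varepsilon-\kappa\varepsilon\ge\kappa\varepsilon$. Multiplying by $\sum_k\kappa^kP_h^k$ shows that $\psi_{n+1}\ge\psi_n$.

For type A, every state reaches a changed state under $h$ by a path of at most $N-1$ steps. In that case
$$\psi_{n+1}\ge\psi_n+p^{N-1}\kappa^N\varepsilon .$$
By (3.1), each policy can therefore be left by a type A improvement at most $1+p^{1-N}\kappa^{-N}$ times. □

**Lemma 3.2.** *At most $C_4$ consecutive improvements are of type B.*

**Proof.** Suppose iterations $n,\dots,n+T-1$ are of type B. Then $f_n,\dots,f_{n+T}$ have the same recurrent class and agree on it. Hence they have the same gain $g$ and limit matrix $P^*$.

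Number the sweeps from $v_0=w_n$ to $v_M=w_{n+T}$, writing $v_{t+1}=L_{h_t}v_t$ and $u_t:=v_{t+1}-v_t$. Let $h_{-1}=f_n$, and let $u_{-1}$ be the last difference in iteration $n$. Then
$$u_t=P_{h_{t-1}}u_{t-1}+\zeta_t,\qquad \zeta_t:=L_{h_t}v_t-L_{h_{t-1}}v_t\ge0 .$$
Lemma 2.2 gives $u_t\ge ge-C_2\chi^t\varepsilon_1e+\zeta_t$. Summing,
$$\sum_{t=0}^{M-1}\zeta_t\le v_M-v_0-Mge+\frac{C_2\varepsilon_1}{1-\chi}\,e .$$
Since $P^*(v_M-v_0-Mge)=0$, the components of $v_M-v_0-Mge$ are bounded by its span, which is at most $2C_1$. Each of the $T$ improvements contributes more than $\alpha$ to some component on the left, because the algorithm did not stop. So $T$ is bounded. □

**Proof of theorem 1.1(i).** Apply the two lemmas to iterations $\lceil n/2\rceil,\dots,n$, with
$$\varepsilon:=\varepsilon_{\lceil n/2\rceil}\le\varepsilon_n/\vartheta,\qquad \rho:=\min(1,\vartheta\alpha_n/\varepsilon_n).$$
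If $\rho>0$ we get $n\le C_5\rho^{-N}$. For $n>C_5$ this yields $\vartheta\alpha_n/\varepsilon_n\le(C_5/n)^{1/N}$. □

## 4. No margin; an example with four states

This example settles the question raised by the last remark of [9]. It also shows the rotation on which section 6 is built.

The states are $0,1,2$, taken modulo 3, and a state $*$ which moves to $1$ with reward $0$. Each state $i\in\{0,1,2\}$ has three actions.

- F has reward $1$ and moves to $i+1$. For $i=0$ it moves instead to $1$ or $*$, each with probability $\frac12$.
- S has reward $\frac14$. It moves to $i+1$ with probability $\frac14$ and otherwise stays.
- B has reward $-\frac14$. It moves to $i-1$ with probability $\frac14$ and otherwise stays.

Every recurrent class contains two of the states $0,1,2$. It has either a self-loop or cycles of lengths 3 and 4. So the MDP is ergodic. Using F everywhere gives gain $6/7$. The policy $h_i$, which uses F, S, B in $i,i+1,i+2$ respectively, has gain $0$.

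**Theorem 4.1.** *Let $\alpha\le1$, and let $\alpha_n=0$ and $0<\varepsilon_n\le1$ for all $n$. Start with $h_0$ and the vector equal to $2$ in state $1$ and $0$ elsewhere. Then the algorithm runs through $h_0,h_2,h_1,h_0,\dots$ forever.*

**Proof.** We show that the following situation, which holds at the start, reproduces itself: the policy is $h_i$, the number $y:=v(i+1)-v(i+2)-1$ is positive, and at least two sweeps will be made.

A sweep lowers $v(i+1)$ by $y/4$ and raises $v(i+2)$ by $y/4$, so it halves $y$. At the end of the value approximation put $x:=v(i)-v(i+1)-1$. Then $x=y/2$ if $i\ne0$, and $x=y$ if $i=0$. The values of $r+Pv-v$ are

| state | F | S | B |
|---|---|---|---|
| $i$ | $\le-3x/4$ | $-x/4$ | $-(3+x+y)/4$ |
| $i+1$ | $\le-y$ | $-y/4$ | $x/4$ |
| $i+2$ | $\ge3+x+y$ | $(3+x+y)/4$ | $y/4$ |

For F in state $0$ we used that $v(*)$ is the previous value of $v(1)$. In the last sweep $v(i)$ decreased, $v(i+1)$ decreased by $y/2$, and $v(i+2)$ increased.

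Thus $\gamma(i+2)>3$, and the unique maximizers form $h_{i-1}$. The new $y$ is the old $x>0$. The first difference of the next iteration has span above 3, so again at least two sweeps are made. □

By scaling the rewards, the example applies to any $\alpha$ and any bounded tolerance sequence.

## 5. A counter and a tape

In section 4 the small advantages decay geometrically. To overcome a margin they must be made to last much longer, and for this we use a counter.

Fix an integer $K\ge4$. A *word* is a map $W:\mathbb Z\to[0,1]$ with $W(l)=0$ for $l\le-K$ and $W(l)=1$ for $-K<l\le0$. A *move* is a triple $(j,d,b)$ with
$$1\le j\le K-1,\qquad d\in\{K-1,K\},\qquad b\in\{-K-1,-K\}.$$
It turns $W$ into the word $W'$ which equals $W$ below $j$, vanishes from $j+K$ on, and satisfies
$$W'(j+t)=\tfrac12\big(W(d+t)+W(b+t)\big),\qquad 0\le t<K.\tag{5.1}$$
The *drop* of the move is $W(j)-W'(j)$. Note that $W'(j)\le\frac12$.

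**Lemma 5.1.** *There are words $W_0,W_1,\dots$ such that $W_n$ arises from $W_{n-1}$ by a move $(j_n,d_n,b_n)$ with drop at least $\frac18n^{-1/(K-3)}$.*

**Proof.** Start with $W_0(1)=\dots=W_0(K)=1$. We use two kinds of moves.

- A *tick* has $j=d=K-1$. It halves $W(K-1)$ and replaces $W(K)$ by $W(K)/2$ or $(W(K)+1)/2$, according to our choice of $b$.
- A *write* at $j\le K-2$ has $d=K$ and $b=-K$. It replaces $W(j)$ by $W(K)/2$ and makes $W(j+1),\dots,W(K)$ at least $\frac12$.

The moves are grouped in epochs $m=1,2,\dots$. In epoch $m$ put $\eta:=2^{-m-2}$. For an integer $0\le u<2^m$, the procedure Set$(j,u)$ makes $m+1$ ticks, feeding in the binary digits of $2u$ from the lowest upwards, and then writes at $j$. Afterwards
$$2u\eta\le W(j)\le(2u+1)\eta .$$
Each procedure starts with $W(K-1)\ge\frac12$, so its ticks have drop at least $\eta$. The write has drop at least $\eta$ provided that beforehand
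$$W(j)\ge(2u+2)\eta.\tag{5.2}$$

For $2\le j\le K-2$, the procedure Count$(j)$ performs Set$(j,u)$ followed by Count$(j+1)$, for $u=2^m-1,\dots,0$ in turn. Count$(K-1)$ does nothing. Epoch $m$ consists of Set$(1,1)$ followed by Count$(2)$.

Condition (5.2) holds for Set$(1,1)$, since the preceding epoch, or $W_0$, left $W(1)\ge4\eta$. It holds for the first Set of Count$(j)$, since then $W(j)\ge\frac12$. It holds for the later ones, since moves at positions beyond $j$ do not affect $W(j)$.

Epoch $m$ has at least $2^{m(K-3)}$ moves. So if move $n$ belongs to epoch $m$, then $n\ge2^{(m-1)(K-3)}$, which gives $\eta\ge\frac18n^{-1/(K-3)}$. □

The next lemma will force the algorithm to choose these moves. Storing a sequence in the digits of a real number and reading it with a piecewise linear map is a familiar device from analog computation, see Siegelmann and Sontag [7].

**Lemma 5.2.** *Let $m\in\mathbb N$ and $0<\beta<1$. There are stochastic $3\times3$ matrices $Q_1,\dots,Q_m$ with positive entries and the following property. For every sequence $a_1,a_2,\dots$ in $\{1,\dots,m\}$ there are vectors $z_n$ with $\|z_n\|\le\beta^n$ and*
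$$z_{n+1}=Q_{a_{n+1}}z_n>Q_az_n\quad\text{in every component, for all }a\ne a_{n+1}.$$

**Proof.** Put $B:=4m+1$. For $z\in\mathbb R^3$ let $\bar z$ be the mean of its components, $\xi:=z(2)-z(1)$ and $\eta:=z(3)-z(1)$. Define
$$Q_az:=\big(\bar z+\delta(2a\eta-a^2\xi)\big)e+\delta^2\big(0,\ \xi,\ B(\eta-a\xi)\big)^T .$$
Then $Q_ae=e$, and $Q_a$ is positive for small $\delta>0$. Take also $\delta<1/(2Bm)$ and $\delta^2\le\beta$.

Let $\tau_n:=\sum_{k\ge0}a_{n+1+k}B^{-k}$, so that $0\le\tau_n-a_{n+1}\le\frac14$. Start with $z_0=(0,1,\tau_0)^T$. By induction, $z_n$ has $\xi=\delta^{2n}$ and $\eta=\tau_n\xi$.

The number $2a\tau_n-a^2=\tau_n^2-(a-\tau_n)^2$ is larger by at least $\frac12$ for $a=a_{n+1}$ than for any other $a$. For those other $a$,
$$Q_{a_{n+1}}z_n-Q_az_n\ge\xi(\delta/2-\delta^2Bm)e>0 .$$

The intervals $[\min z_n,\max z_n]$ are nested and have length at most $(m+1)\beta^n$. Subtract their common point from all components and divide by $m+1$. □

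## 6. Polynomially small margins

We now prove theorem 1.1(ii). A path of deterministic transitions with reward zero acts as a shift register for values. Our MDP has three such registers, which rotate like the three states of section 4.

In each iteration, pieces of the current word are copied into the next register. The improvement step then joins the pieces, and its advantage at the critical joint is the scaled drop of a move.

Multiplying all rewards by a constant is equivalent to dividing $\alpha$, $\alpha_n$ and $\varepsilon_n$ by it. So we may assume $\alpha,\varepsilon_1\le\frac14$.

### The constants

Put $K:=\lfloor1/\nu\rfloor+4$, so that $1/(K-3)<\nu$. Choose a prime $\Delta$ with $6K<\Delta<12K$, and put
$$H:=3\Delta+K-1,\qquad \beta:=\vartheta/2 .$$
Let $D_n$ be the largest integer power of $\vartheta$ not exceeding $\varepsilon_{n+3}/4$. Then $D_{n+1}/D_n\in\{1,\vartheta\}$ and $D_n\ge\vartheta^4\varepsilon_n/4$.

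The sequence $\sigma_n:=\frac18D_nn^{-1/(K-3)}$ decreases. By the hypotheses there is an $n_0\ge3$ such that
$$2\alpha_n<\sigma_n,\qquad 4\beta^{n-2}\le\sigma_n\le\frac{D_n}{2K+1}\qquad(n\ge n_0).\tag{6.1}$$

Take the words of lemma 5.1. We store each word twice, which is what will make aperiodicity possible. Define $x_n:\mathbb Z\to[0,D_n]$ by
$$x_n(\Lambda+t):=D_nW_n(j_n+t),\qquad \Lambda\in\{\Delta,2\Delta\},\quad -2K\le t<K,\tag{6.2}$$
and $x_n:=0$ elsewhere. Identity (6.2) then holds for all $-3K\le t\le2K$, both sides being zero for the additional $t$. With $\phi(i):=\Delta-K+1-i$, the first nonzero entry of $x_n$ is $x_n(\phi(j_n))=D_n$.

An *instruction* is a tuple $a=(i,j,d,b,s)$, where $1\le i\le K-1$, $(j,d,b)$ is a move and $s\in\{1,\vartheta\}$. Number the instructions, put $j_0:=1$, and apply lemma 5.2 to the sequence
$$a_n:=(j_{n-1},\,j_n,\,d_n,\,b_n,\,D_n/D_{n-1}).$$
This gives matrices $Q_a$ and vectors $z_n$.

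### The process

There are three *layers*, numbered modulo 3. Each has *cells* $2-H,\dots,H+1$, divided into the following *segments*:

- the cells $2-H,\dots,0$;
- for $\Lambda=\Delta,2\Delta$, the *prefix* $\Lambda-2K,\dots,\Lambda-1$ and the *suffix* $\Lambda,\dots,\Lambda+K-1$;
- each remaining cell on its own.

The last cell of a segment is its *head*, and the head $0$ is called the *gate*. Each segment has one further state, its *selector*.

All cells and selectors come in three *colours*. Together they are the *machine states*. There is one more state $o$. The number of states is at most $9(3H+2)+1\le1000K$.

In layer $l$ the *ordinary actions* are the following.

- **Shift**, in a cell $k\le H$, moves to cell $k+1$ of the same colour, with reward $0$.
- **Load**, in a head, moves to its selector of the same colour, with reward $0$.
- **Back**, in a head or selector, moves to a uniformly chosen cell among $-K,\dots,K$ of layer $l+1$, with uniformly chosen colour. The reward is $-1$ in the gate, $0$ in the other heads and $1$ in a selector.
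- **Instruction** $a=(i,j,d,b,s)$, in a selector, has reward $1$. It moves to cell $q-H$ of layer $l-1$ and, independently, changes the colour according to $Q_a$.

The random index $q$ depends on the segment. Let $\Lambda$ be uniform on $\{\Delta,2\Delta\}$ and let $U$ be uniform on $\{d,b\}$, independently.

| segment | index $q$ |
|---|---|
| either prefix | $\Lambda+j-i$ with probability $s$, otherwise $2$ |
| either suffix | $\Lambda+U+K-i$ with probability $s$, otherwise $2$ |
| any other | $\phi(i)-1$ or $\phi(i)$, each with probability $\frac12$ |

In all cases $2\le q\le H$, so an instruction leads to a cell $k\le0$.

The remaining actions serve only to pass the first $n_0$ iterations. Let $\mu$ be the uniform distribution on the nine gates. State $o$ has one action, with reward $0$ and transition law $\mu$. Put
$$\pi_m:=4^{-m},\qquad G_{n_0}:=10,\qquad G_{m-1}:=4G_m/\pi_m .$$
Each machine state $\iota$ has *waiting actions* $m=1,\dots,n_0$. Action $m$ has reward $\bar v(\iota)-(1+\pi_m)G_m$. It moves to $o$ with probability $\pi_m$, and according to $\mu$ otherwise. The vector $\bar v$ will be specified below and will satisfy $\mu\bar v=0$ and $sp(\bar v)\le3$.

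**Lemma 6.1.** *This MDP is ergodic, and $g^*\ge1/H$.*

**Proof.** Let $E$ be a recurrent class of some policy. If a state of $E$ waits, then $E$ contains all gates. That state has paths of lengths 1 and 2 to a gate, so $E$ is aperiodic.

Suppose no state of $E$ waits. Following shifts and loads from any state of $E$, we arrive at a state that uses Back or an instruction. From there all three gates of another layer are reached. Repeating this once shows that $E$ contains the gates of two layers. So any two recurrent classes intersect, and there is only one.

If $E$ uses Back, or an instruction from the last row of the table, then this action can lead to two adjacent cells $k-1,k\le0$. The resulting paths to the gate differ in length by one, so $E$ is aperiodic.

Otherwise each gate in $E$ leads, through the head $k$ of a prefix or suffix, to the gate of the same colour in the preceding layer. This path has length $H+2+k-q$. Take $q=\Lambda+j-i$ for a prefix and $q=\Lambda+d+K-i$ for a suffix. Modulo $\Delta$ the length is then $K-(j-i)$ or $K-(d-i)$, and both lie strictly between $0$ and $2K$.

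Three such paths form a closed walk whose length is not divisible by $\Delta$. Changing one $\Lambda$ changes this length by $\Delta$. As $\Delta$ is prime, $E$ is aperiodic.

Finally, let all heads load, all other cells shift, and all selectors use an instruction. This policy has nonnegative rewards and earns $1$ at least once in every $H$ steps. □

### The run

The *score* of an action is its reward plus the expected value of $w_n$ in the next state. We say that the algorithm is in *position $n$* if, after the value approximation of iteration $n$, we can write
$$w_n=\lambda-y+z+\text{constant}$$
on the machine states, such that (a)–(e) below hold. We call $\lambda$ the *level* and $y$ the *depth*.

**(a)** The level is $0$ in layer $n$ and $-1$ in layer $n-1$. In layer $n-2$ it is $-2$ in the cells $k\le0$, $-1$ in the other cells and $0$ in the selectors.

**(b)** In cell $k$ of layer $n$ with colour $c$ we have $y=x_n(k)$ and $z=z_n(c)$.

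**(c)** In layer $n$, the selector of each head $k$ has depth at least $x_n(k+1)+\sigma_n$. In layer $n-1$, cell $1$ and the selector of the gate have depth at least $\sigma_n$.

**(d)** Everywhere $0\le y\le D_{n-2}$ and $|z|\le\beta^{n-2}$. On the set $Z_n$, consisting of layer $n$ and the cells $k\le0$ of layer $n-1$, we have $y\le D_{n-1}$ and $|z|\le\beta^{n-1}$.

**(e)** In each machine state, every waiting action scores at least $1$ less than every ordinary action. No selector of layer $n-2$ uses an instruction under $f_n$.

**Lemma 6.2.** *In position $n\ge n_0$ the algorithm does not stop. The policy $f_{n+1}$ shifts in all cells that are not heads, and otherwise acts as follows.*

- *In layer $n$, the heads shift, except that head $H+1$ loads. The selectors use some instructions.*
- *In layer $n-1$, all heads and selectors use Back.*
- *In layer $n-2\equiv n+1$, all heads load and all selectors use $a_{n+1}$.*

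**Proof.** By (e) the waiting actions can be ignored. By (d) and (6.1), the values of $z-y$ lie in an interval of length
$$\omega:=D_{n-2}+2\beta^{n-2}\le\varepsilon_{n+1}/2\le\tfrac18 .\tag{6.3}$$
The scores computed from the levels alone are

| state | Shift | Load | Back | instruction |
|---|---|---|---|---|
| layer $n$, head | $0$ | $0$ | $<-3/2$ | |
| layer $n$, selector | | | $<-1/2$ | $0$ |
| layer $n-1$, gate | $-1$ | $-1$ | $-1$ | |
| layer $n-1$, other head | $-1$ | $-1$ | $0$ | |
| layer $n-1$, selector | | | $1$ | $-1$ |
| layer $n-2$, head | $-1$ | $0$ | $\le-1$ | |
| layer $n-2$, selector | | | $0$ | $1$ |

Shift is absent in head $H+1$. A difference of at least $\frac12$ in this table gives a true difference of at least $\frac38>\alpha$. So only three ties have to be resolved.

In a head $k\le H$ of layer $n$, Shift sees depth $x_n(k+1)$. By (c) it beats Load by at least $\sigma_n-2\beta^{n-2}\ge\sigma_n/2>\alpha_n$.

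In the gate of layer $n-1$, Back sees depth $0$, since $x_n$ vanishes on $-K,\dots,K$. By (c) it beats both other actions by at least $\sigma_n/2$.

In a selector of layer $n-2$ with colour $c$, every instruction sees depth $0$. Up to a common constant, instruction $a$ scores $(Q_az_n)(c)$. So $a_{n+1}$ is the unique maximizer, by lemma 5.2. By (e) the current action is not an instruction, and hence $\gamma>\alpha$ in this state. The switch is therefore made, and the algorithm does not stop. □

**Lemma 6.3.** *Position $n\ge n_0$ is followed by position $n+1$, and $g_{f_{n+1}}=0$.*

**Proof.** Write $f=f_{n+1}$. The machine states form a closed set under $f$. During the sweeps we update $\lambda$ by $L_f$, and $y$ and $z$ by $P_f$. The values of $z-y$ remain in the interval of (6.3).

*The levels.* The set $Z_n$ is closed under $f$, and $L_f\lambda=\lambda$ on it. Hence $g_f=0$.

In layer $n-1$, the selectors reach level $1$ after one sweep, and the cells $k>0$ reach level $0$ within $2K$ sweeps.

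In layer $n+1$, consider the state $t$ steps before a selector, where $t=0$ is the selector and $t=1$ its head. In sweep $t+1$ its level rises from $0$ to $1$, where it stays. In the segment $2-H,\dots,0$ the distance $t$ takes all values $0,\dots,H-1$, and no segment is longer.

*The number of sweeps.* In each of the first $H$ sweeps some level rises by $1$, while the levels on $Z_n$ stay fixed. The difference vector then has span at least $1-2\omega>\varepsilon_{n+1}$.

In sweep $H+1$ no level changes, so all differences on the machine lie in $[-\omega,\omega]$. The same holds in $o$, which averages the gates, whose levels are fixed after sweep 2. By (6.3), exactly $H+1$ sweeps are made.

After subtracting $1$ from the levels, (a) holds for $n+1$. The new values of $y$ and $z$ in a state are the expectations of the old values after $H+1$ transitions under $f$.

*The new word.* Write $a_{n+1}=(i,j,d,b,s)$, so that $i=j_n$ and $sD_n=D_{n+1}$. From the state $t$ steps before a selector of layer $n+1$, these transitions lead to cell $q-t$ of layer $n$, and they use exactly one instruction. So its new $z$ is $z_{n+1}(c)$, and its new depth is the expectation of $x_n(q-t)$. The outcome $q=2$ contributes zero. By (6.2) we obtain the following.

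- In a prefix the depth is $D_{n+1}W_n(j-t)$, for $0\le t\le2K$.
- In a suffix it is $\frac12D_{n+1}\big(W_n(d+K-t)+W_n(b+K-t)\big)$, for $0\le t\le K$.
- In any other segment it is $0$ for $t\ge1$, and $D_n/2$ for $t=0$.

For $t\ge1$, comparison with (5.1) shows that the cells now hold $x_{n+1}$. This is (b).

*Condition (c).* For a prefix with head $k$, the depth of the selector exceeds $x_{n+1}(k+1)$ by
$$D_{n+1}\big(W_n(j)-W_{n+1}(j)\big)\ge\sigma_{n+1},$$
by lemma 5.1. For every other head, $x_{n+1}(k+1)=0$ and the selector has depth at least $D_{n+1}/2\ge\sigma_{n+1}$. For a suffix this uses $W_n(b+K)=1$.

From cell $1$ of layer $n$, the $H+1$ transitions end in the selector of head $H+1$. Its old depth was at least $\sigma_n\ge\sigma_{n+1}$.

The selector of the gate of layer $n$ uses some instruction, with first entry $i'$ say. From there the process goes to cell $q-H$ of layer $n-1$, on to the gate, and back to a uniformly chosen cell $k\in\{-K,\dots,K\}$ of layer $n$. It ends in cell $k+q-1$.

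Here $q\in\{\phi(i')-1,\phi(i')\}$ and $|i'-i|\le K-2$. So for each $q$, one admissible $k$ gives $k+q-1=\phi(i)$. The new depth is therefore at least $D_n/(2K+1)\ge\sigma_{n+1}$.

*Condition (d).* After $H+1$ transitions every machine state has arrived in $Z_n$, and every state of $Z_{n+1}$ has arrived in a cell of layer $n$. So (d) for $n+1$ follows from (d) and (b) for $n$.

*Condition (e).* After normalization all values, including that of $o$, lie in $[-3,1]$. A waiting action scores at most $3-10+1=-6$, and an ordinary action at least $-4$. The selectors of layer $n-1$ use Back. □

**Proof of theorem 1.1(ii).** It remains to reach position $n_0$. For $n=n_0$, take $\lambda$ from (a), and take $y$ and $z$ on the cells of layer $n$ from (b). On all other machine states put $y:=D_n$ and $z:=0$. Then (d) holds. So does (c), because $x_n(k+1)\le D_n/2$ for every head $k$. Let $\bar v$ be $\lambda-y+z$, shifted by a constant so that $\mu\bar v=0$. Its span is at most 3.

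Let $f_1$ use waiting action $1$ in all machine states. Suppose $f_n$ uses waiting action $n\le n_0$ in all of them. Its gain is $-G_n$.

After one or more sweeps, and up to a constant, the vector equals $\bar v$ on the machine and has some value $G$ in $o$. The span of $L_{f_n}w_n-w_n$ is $(1+\pi_n)|G-G_n|$, so $|G-G_n|\le1$.

In a machine state $\iota$, the ordinary actions score within $4$ of $\bar v(\iota)$. Waiting action $m$ scores $\bar v(\iota)$ plus
$$\pi_mG-(1+\pi_m)G_m\quad
\begin{cases}\le1-G_m\le-9,& m\le n,\\ \ge2G_{n+1}-1,& m=n+1,\\ \le G_{n+1}+1,& m>n+1.\end{cases}$$
For $n<n_0$ we have $G_{n+1}\ge10$. So the algorithm continues, and all machine states switch to waiting action $n+1$. For $n=n_0$ condition (e) holds, and the algorithm is in position $n_0$.

By lemmas 6.2 and 6.3 it never stops, and all later policies have gain $0$. Since $g^*\ge1/H$, a sufficiently large scaling of the rewards makes $g^*$ as large as we wish. □

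## 7. Concluding remarks

Suppose that the sequences satisfy the hypotheses and the termination condition of corollary 1.1, and that both tend to zero. If the stopping test is omitted, then $f_n$ is optimal for all large $n$. Indeed, section 3 shows for every $\alpha>0$ that $\gamma\le\alpha e$ infinitely often. At such an iteration,
$$\min(L_{f_n}w_n-w_n)\ge g^*-\alpha-2\varepsilon_n .$$
This minimum never decreases and is a lower bound for $g_{f_n}$. As there are finitely many gains, the claim follows.

The results have three limitations.

(i) Our examples satisfy the assumptions of [9], but have zero diagonal entries. We make no claim that they survive Schweitzer's transformation [6], which makes all diagonal entries positive.

(ii) The example of section 6 relies on exact arithmetic, and its rewards depend on the sequences. It rules out a stronger convergence theorem, but does not describe typical behaviour.

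(iii) The equivalence in corollary 1.1 is proved only when $\inf_n\varepsilon_{2n}/\varepsilon_n>0$. This includes constant tolerances and all powers of $1/n$. For geometrically decreasing tolerances theorem 1.1(ii) still applies, but we have not determined the exact condition.
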